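# Regional Restricted Mean Survival Time Effects under Hidden Recruitment Differences: Calibration across Sites and Its Minimax Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration weighting makes the regions of a clinical trial comparable in recorded traits. An unrecorded trait that affects both recruitment and the treatment effect can still make a consistent treatment look inconsistent. We show that variation between the sites of a region can remove this bias.

We assume that each site recruits log-linearly in $q$ unknown, possibly unrecorded, features, and that the sites' coefficients vary around those of the target. Any departure from the target must shift the recorded covariate means. Outcomes given all traits follow one law within a region, and censoring depends only on recorded variables. Only covariate moments of the target are needed, and the covariates may all be binary.

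Consider $J$ sites of $m$ patients, with $N=Jm$, $J\ge(\log N)^{q+1}$ and a known censoring law. The minimax error for the regional restricted mean survival time difference has order $\{(\log N)^q/N\}^{1/2}$ if and only if $m\gtrsim(\log N)^2$. It is $N^{-1/2+o(1)}$ if and only if $m/\log N\to\infty$. For bounded $m$ the effect is not identified. The optimal rate is attained, without knowledge of $q$, by weights computed from the other patients at the same site. Under slightly stronger growth conditions, these weights give a valid regional consistency test, also with estimated censoring. We also obtain polynomial rates for certain targets outside the range of the sites.

## 1 Introduction

### 1.1 Calibration in Multi-Regional Clinical Trials

A multi-regional clinical trial (MRCT) should tell each regulator whether the treatment works in its region as it does elsewhere. Hua, Hong and Wang (2024) distinguish two sources of regional differences. *Essential* traits belong to a region. *Inessential* traits differ only because of who was recruited. They remove the second source by calibrating every region to common target moments (Hainmueller, 2012), and then compare restricted mean survival time (RMST) differences.

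### 1.2 Recorded and Hidden Inessential Traits

That analysis requires all inessential traits that drive recruitment and modify the effect to be recorded. Otherwise a difference caused by recruitment is reported as essential. Hua et al. list this as their first open problem.

We keep two parts of their framework: a distribution of inessential traits shared by all regions, and log-linear sampling scores. We let the scores involve hidden traits, and we use the fact that a region consists of many sites. The PLATO trial, which motivated their work, recruited at 862 centers (Wallentin et al., 2009). Under log-linear recruitment the site populations form an exponential family. A site's treatment effect is therefore an analytic function of its recorded covariate means, although the traits responsible are never observed. Neither the effect nor the means are known accurately at any one site, and this is the statistical difficulty.

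### 1.3 Motivating Example

Let a hidden trait $W$ and a recorded trait $X$ take values $\pm1$. In the target, $E(W)=0$ and $E(X\mid W)=\lambda W$ with $0<\lambda<1$. Let the RMST difference given the traits be $\tau_0+\tau_1W$ in every region. Suppose that Region $r$ recruits on $W$, so that its patients have $E(W)=a_r$. Then $E(W\mid X)=(a_r+\lambda X)/(1+a_r\lambda X)$, and calibration on $X$ estimates
$$
\tau_0+\tau_1a_r\,\frac{1-\lambda^2}{1-a_r^2\lambda^2}.
$$
The recorded trait is perfectly balanced, yet for $\lambda=1/2$ at least three quarters of the bias remains. Across sites, however, the effect equals $\tau_0+(\tau_1/\lambda)E(X\mid\text{site})$, whose intercept is correct.

This relation is linear only because $W$ is binary. If $W$ is a count and $X$ records whether it is positive, the relation can be any power series with absolutely summable coefficients, up to scale (Web Appendix C).

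### 1.4 Objectives

We determine how accurately hidden recruitment differences can be removed in this model, and how many sites and patients per site are needed.

Lu et al. (2023) adjust site effects for recorded composition. Proximal methods handle hidden traits through bridge functions and completeness (Miao, Geng and Tchetgen Tchetgen, 2018). With several source populations, Tsai et al. (2024) obtain identification for a discrete latent variable. For a continuous one, they leave open how the error falls as populations are added. Rahiminasab et al. (2026) replace proxy completeness by a rank condition across populations. Bibaut, Kallus and Lal (2024) treat many small experiments, assuming that a patient-level function of the proxy reproduces every experiment's mean outcome.

The closest idea is in arXiv:2612.45144. That work balances baseline means across source trials and gives conditions under which the same weights transport the effect. Balancing means corresponds to degree one in our construction. Our model need not admit any patient-level bridge function, and the degree has to grow. To our knowledge, the resulting minimax rates, thresholds and inference are new.

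Several ingredients come from elsewhere:

- Regression on group means is an old remedy for measurement error (Prentice and Sheppard, 1995). Arkhangelsky and Imbens (2024) use exponential families to control group-level confounding.
- Our estimator combines adjusted polynomial least squares (Cheng and Schneeweiss, 1998) with leave-one-out instruments (Angrist, Imbens and Krueger, 1999). The random-design argument follows Cohen, Davenport and Leviatan (2013).
- Logarithmic losses and polynomial extrapolation rates are familiar for analytic functions (Golubev, Levit and Tsybakov, 1996; Demanet and Townsend, 2019).
- For binomial mixtures, moment matching appears in Tian, Kong and Valiant (2017). The comparison of squared degree with group size appears in Lee and Kennedy (2026).

Section 2 gives the model and Section 3 the weights. Section 4 states the rates and the consistency test, and Section 5 discusses limitations. Proofs are in the Supplementary Materials.

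## 2 Basic Setup

### 2.1 Notation and MRCT Data Structure

There are $M$ independent regions. We suppress the region index $r$ until Section 4.4. A region has $J$ sites of $m$ patients each, and $N=Jm$.

A patient has recorded traits $X$, hidden traits $W$, treatment $Z\in\{0,1\}$, positive potential event times $T(0),T(1)$, and a censoring time $T_c$. With $T=T(Z)$, we observe the site, $X$, $Z$, $\min(T,T_c)$ and $I[T\le T_c]$.

The target distribution $F^*$ of $(X,W)$ is common to all regions. We know only $\tilde g=E_{F^*}g(X)$, where $g$ is a vector of $L$ bounded functions, scaled so that $g(X)\in[0,1/4]^L$.

### 2.2 Restricted Mean Survival Time

Fix $t^*$, and put $Y(z)=\min\{T(z),t^*\}$ and $Y=Y(Z)$. Let $\pi=P(Z=1)$ and $G(t\mid X,Z)=P(T_c\ge t\mid X,Z)$. We use the censoring-weighted contrast (Bang and Tsiatis, 2000)
$$
D=\Big(\frac Z\pi-\frac{1-Z}{1-\pi}\Big)\frac{I[T_c\ge Y]\,Y}{G(Y\mid X,Z)}.
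$$
The function $G$ is known until Section 4.4.

### 2.3 Estimand and Assumptions

The estimand is the region's RMST difference in the target,
$$
\Delta=E_{F^*}\big[E\{Y(1)-Y(0)\mid X,W\}\big].
$$
The inner expectation may differ arbitrarily between regions, and such differences are the essential ones. Fix $B\ge1$ and let $H=[-1,1]^q$, with $q\ge1$.

**Assumption 1 (Randomization and censoring).** Treatment is independent of the site, the traits and the potential event times, and $\pi\in(0,1)$ is known. Given $(X,Z)$, the censoring time is independent of the site, $W$ and the potential event times. Also $G(t^*\mid X,Z)\ge1/B$.

**Assumption 2 (Log-linear recruitment).** There is an unknown feature vector $V=v(X,W)\in\mathbb R^q$ with $E_{F^*}\exp(2|V|_1)\le B$. Sites are independent, and their unobserved coefficients $\eta_j\in H$ have an unknown law $\Pi$. Given $\eta_j=\eta$, the patients of site $j$ are independent, with trait distribution
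$$
dF_\eta=\frac{\exp(\eta^TV)}{E_{F^*}\exp(\eta^TV)}\,dF^*.
$$
The law of $\{T(0),T(1)\}$ given $(X,W)$ is the same at all sites of the region.

Write $E_\eta$ for expectation at a site with coefficient $\eta$, and let $s(\eta)=E_\eta g(X)-\tilde g$. Then $D$ is bounded, $E_\eta D$ is the site's RMST difference, and $E_0D=\Delta$.

**Assumption 3 (Recruitment leaves a trace).** $|s(\eta)|\ge|\eta|/B$ for all $\eta\in H$.

**Assumption 4 (Site overlap).** $\Pi$ has a density that is at most $B$ everywhere and at least $1/B$ on $[-1/B,1/B]^q$.

The target may be the underlying patient population or any log-linear tilt of it, since $\eta$ is measured from the target. No model is imposed on $F^*$, on $v$, or on the outcomes.

Assumption 3 implies $q\le L$ and is far from requiring that $X$ determine $W$. The Jacobian of $s$ is $\mathrm{Cov}_\eta\{g(X),V\}$. For $q=1$, it is therefore enough, for some $B$, that one component of $E\{g(X)\mid V\}$ be nondecreasing and nonconstant. A single binary covariate can serve for a continuous hidden trait.

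Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $L,B,\pi,t^*$ and the fixed tuning integer $A$ below. Logarithms are natural.

## 3 Weighting across Sites

### 3.1 Unbiased Site Statistics

Let $O_{ji}=(g(X_{ji})-\tilde g,\;D_{ji})$. Its mean at site $j$ is $o_j=(s(\eta_j),E_{\eta_j}D)$. Let $Q$ be a polynomial in $(s,y)\in\mathbb R^{L+1}$ of degree at most $m$. Define $\mathsf U_j[Q]$ by replacing each monomial of degree $l$ with the average of the corresponding product over ordered $l$-tuples of distinct patients at site $j$. Then
$$
E(\mathsf U_j[Q]\mid\eta_j)=Q(o_j).
$$
Let $\mathsf U_j^{(-i)}[Q]$ be the same statistic computed without patient $i$.

### 3.2 The Peer Calibration Weights

Choose a degree $k$ and a fixed integer $A$. The polynomial window
$$
\chi(s)=\prod_{a=1}^L(1-s_a^2)^{Ak}
$$
favors sites whose covariate means are near the target.

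The first $\lfloor J/2\rfloor$ sites are used to select coordinates. From them compute
$$
\hat\Sigma=\sum_j\mathsf U_j[\chi^2ss^T]\Big/\sum_j\mathsf U_j[\chi^2].
$$
Let $\hat q$ be the number of eigenvalues of $k\hat\Sigma$ above $k^{-1/8}$. Choose $S\subset\{1,\dots,L\}$ of size $\hat q$ to maximize $\det\hat\Sigma_{SS}$.

Let $\mathcal J$ be the remaining sites, and let $\mathrm{Ave}$ denote averaging over $j\in\mathcal J$. Let $\mathcal P_k$ be the polynomials of total degree at most $k$ in $s_S$, with a basis vector $P$. Define
$$
\hat\Gamma=\mathrm{Ave}\,\mathsf U_j[\chi^2PP^T],\qquad 
\hat w=\chi^2P^T\hat\Gamma^{-1}P(0),\qquad
\omega_{ji}=\frac{\mathsf U_j^{(-i)}[\hat w]}{m|\mathcal J|}.
$$
We call $\omega_{ji}$ the *peer calibration weights*. Once the polynomial $\hat w$ is fitted, a patient's weight depends only on the other patients at the same site. By construction,
$$
\mathrm{Ave}\,\mathsf U_j[\hat wp]=p(0)\qquad\text{for all }p\in\mathcal P_k.
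$$
Taking $p=1$ and $p=s_a$ gives the usual constraints $\sum\omega_{ji}=1$ and $\sum\omega_{ji}g_a(X_{ji})=\tilde g_a$ for $a\in S$. The higher-degree constraints account for the hidden traits. The weights can be negative.

## 4 Weighted Estimator for the Region-Specific RMST Difference

The estimator is
$$
\hat\Delta=\sum_{j\in\mathcal J}\sum_{i=1}^m\omega_{ji}D_{ji}=\hat p(0),\qquad
\hat p=P^T\hat\Gamma^{-1}\mathrm{Ave}\,\mathsf U_j[\chi^2Py].
$$
We set it to zero if it is undefined. It does not depend on the choice of basis.

### 4.1 Finite-Sample Error

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that $A$ is a sufficiently large constant. There are constants $k_0,C_0,C$ such that, if*
$$
k_0\le k\le\lceil\log N\rceil,\qquad m\ge C_0k,\qquad J\ge C_0k^q\log k, \tag{4.1}
$$
*then with probability at least $0.9$,*
$$
|\hat\Delta-\Delta|\le Ck^{q/2}\big\{2^{-k}+N^{-1/2}\exp(Ck^2/m)\big\}.
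$$

The choice $k=\lceil\log N\rceil$ uses neither $q$ nor $V$.

### 4.2 Minimax Rates and Site-Size Thresholds

Fix $1\le q\le L$, and let $B$ be sufficiently large. Let $\mathcal R(J,m)$ be the infimum of those $\epsilon$ for which some estimator has error at most $\epsilon$, with probability at least $0.9$, in every model satisfying Assumptions 1–4. The estimator may use $q$, $B$, $G$, $\tilde g$ and all patient-level data. Put
$$
r_N=\{(\log N)^q/N\}^{1/2}.
$$

**Theorem 2.** *(a) If $N$ is large, $m\ge C\log N$ and $J\ge C(\log N)^q\log\log N$, then*
$$
c\,r_N\exp\{c(\log N)^2/m\}\le\mathcal R(J,m)\le C\,r_N\exp\{C(\log N)^2/m\}.
$$

*(b) For all $J\ge3$ and $m\ge1$,*
$$
c\,e^{-C\min\{m,\ \log N,\ J^{1/q}\}}\le\mathcal R(J,m)\le C\,e^{-c\min\{m,\ \log N,\ (J/\log J)^{1/q}\}}.
$$

*(c) For each $m$, there are two models that give the same data distribution for every $J$ and whose values of $\Delta$ differ by at least $ce^{-Cm}$.*

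*The lower bounds already hold with binary covariates and no censoring.*

**Corollary 1.** *Let $N\to\infty$ with $J\ge(\log N)^{q+1}$. Then:*

1. *$\mathcal R\to0$ if and only if $m\to\infty$.*
2. *$\mathcal R=O(N^{-a})$ for some $a>0$ if and only if $m\gtrsim\log N$.*
3. *$\mathcal R=N^{-1/2+o(1)}$ if and only if $m/\log N\to\infty$.*
4. *$\mathcal R\asymp r_N$ if and only if $m\gtrsim(\log N)^2$.*

With enough sites of sufficient size, each dimension of recruitment variation thus costs a factor $(\log N)^{1/2}$, and this cost is unavoidable.

### 4.3 Targets outside the Range of the Sites

All sites might under-recruit the same kind of patient, so that Assumption 4 fails. The bias can still be removed if the degree of under-recruitment varies.

**Assumption 4′.** $\Pi$ has a density that is at most $B$ everywhere and at least $1/B$ on a cube $\eta^\circ+[-1/B,1/B]^q\subset H$. We are given a set $S$ of $q$ coordinates and the point $s^\circ=s_S(\eta^\circ)$. On $H$ we have $|s_S(\eta)-s_S(\eta')|\ge|\eta-\eta'|/B$, and $s_S(H)$ contains the segment from $0$ to $s^\circ$.

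The segment condition is automatic for $q=1$. Let $\mathcal R'$ be the minimax error under Assumptions 1, 2 and 4′.

**Theorem 3.** *Both bounds of Theorem 2(b) hold for $\mathcal R'$. In addition, $\mathcal R'\ge cN^{-1/2+c}$ for all large $N$, whatever the values of $J$ and $m$.*

Hence extrapolation has a polynomial rate when $m\gtrsim\log N$ and $J\ge(\log N)^{q+1}$, but it never has a nearly parametric one.

### 4.4 Regional Consistency Test

Estimate the variance of $\hat\Delta$ by
$$
\hat v=|\mathcal J|^{-2}\sum_{j\in\mathcal J}\big(\mathsf U_j[\hat w\,(y-\hat p)]\big)^2.
$$

We now allow $G$ to be replaced by an estimator $\hat G$ such that $\sqrt N(1/\hat G-1/G)$ is *asymptotically tight* on $t\le t^*$. This means that, for each $\epsilon>0$, there are finitely many bounded measurable functions of $(t,x,z)$ with the following property: for large $N$, with probability at least $1-\epsilon$, the process is uniformly within $\epsilon$ of one of them. The Kaplan–Meier estimator qualifies if censoring is continuous and independent of everything else, and $P(T\ge t^*)>0$ (Andersen et al., 1993, Section IV.3).

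**Theorem 4.** *Fix a model satisfying Assumptions 1–4. Take $A$ as in Theorem 1 and $k=\lceil\log N\rceil$. Suppose that $m/(\log N)^2\to\infty$ and $J/(\log N)^{3q}\to\infty$. With $G$ known or estimated as above,*
$$
(\hat\Delta-\Delta)/\hat v^{1/2}\xrightarrow{d}N(0,1),
$$
*and $\hat v/r_N^2$ is bounded away from zero and infinity in probability.*

*Suppose that these conditions hold in each of $M\ge2$ regions, and let $\hat\Delta_G=\sum_r\hat v_r^{-1}\hat\Delta_r/\sum_r\hat v_r^{-1}$. Under $H_0:\Delta_1=\dots=\Delta_M$,*
$$
\sum_{r=1}^M\frac{(\hat\Delta_r-\hat\Delta_G)^2}{\hat v_r}\xrightarrow{d}\chi^2_{M-1},\qquad
\Big(\sum_r\hat v_r^{-1}\Big)^{1/2}(\hat\Delta_G-\Delta_1)\xrightarrow{d}N(0,1).
$$
*The test is consistent against every fixed alternative.*

This is the Wald test of Hua et al., with regions now compared at the same distribution of both recorded and hidden inessential traits.

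## 5 Discussion

Variation in recruitment between sites can separate hidden inessential traits from essential ones. For trial design, Theorem 2 shows that a few large sites and many very small sites both fail, whatever the total enrollment.

The assumptions are substantive. A selection mechanism that is identical at all sites, and lies outside the span of $V$, is not corrected. Systematic outcome differences between sites would be mistaken for recruitment effects.

Unsystematic site effects can be accommodated. Suppose that each site independently draws its own outcome law, which shifts its effect by $\varepsilon_j$, with $E(\varepsilon_j\mid\eta_j)=0$ and $|\varepsilon_j|\le\sigma$. Theorem 1 then holds with $N^{-1/2}$ replaced by $N^{-1/2}+\sigma J^{-1/2}$ (Web Appendix B).

The results are theoretical, and we report no simulation or data analysis. The constants are not optimized, so the thresholds are orders of magnitude and not numerical recommendations. We have not determined the best exponent in Theorem 3, or whether the factor $\log J$ in Theorem 2(b) is needed.

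# Supplementary Materials

Write $I_b=[-b,b]^q$, and let $\mathbb D_b$ be the complex polydisc of radius $b$ about $0$. A function of $s$ is evaluated at $s(\eta)$ when integrated against $\Pi$, and $\|\cdot\|$ is the $L^2(\Pi)$ norm. The derivatives $\partial^\alpha$ are taken in the variables $(s,y)$. In Web Appendices A and B, $D$ may be replaced by any bounded function of one patient's data.

## Web Appendix A: Analytic Structure

Let $\dot s$ be the Jacobian of $s$ at $0$. Call a set $S$ *regular* if $|S|=q$ and $(\det\dot s_S)^2$ is at least half its maximum over all such sets.

**Lemma 1.** *The maps $s(\eta)$ and $E_\eta D$ are holomorphic and bounded by $C$ on a complex neighborhood of $H$ of fixed radius. For regular $S$, there is a function $\varphi$, holomorphic and bounded by $C$ on a fixed polydisc $\mathbb D_{b_1}$, such that $E_\eta D=\varphi\{s_S(\eta)\}$ on a fixed neighborhood of $0$.*

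**Proof.** We have
$$
E_\eta D=E_{F^*}\{e^{\eta^TV}E(D\mid X,W)\}/E_{F^*}e^{\eta^TV},
$$
and similarly for $g$. The numerator and denominator are holomorphic, with bounded derivatives, for $|\mathrm{Re}\,\eta|_\infty<3/2$. On $H$ the denominator is at least $1/B$, by Jensen's inequality. It therefore stays away from zero on a fixed neighborhood.

Assumption 3 gives $\det(\dot s^T\dot s)\ge B^{-2q}$. By the Cauchy–Binet formula, $|\det\dot s_S|\ge c$ for regular $S$. The inverse function theorem now applies with uniform constants. ∎

Fix a regular $S$, and choose $b>0$ so small that the following hold:

- $2b\le1/B$, and $s$ is holomorphic with $|s|_\infty\le1$ on $\mathbb D_{8b}$.
- On $I_b$, the map $s_S$ is injective with a bounded inverse Jacobian.
- On $I_b$, $|s_S|_\infty\le b_1/4$ and $E_\eta D=\varphi(s_S)$.

Neither $b$ nor $b_1$ depends on $A$. For real $s$ with $|s|_\infty\le1/4$,
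$$
e^{-2Ak|s|^2}\le\chi(s)\le e^{-Ak|s|^2},\qquad|\partial^\alpha\chi(s)|\le(Ck)^{|\alpha|}\chi(s). \tag{A.1}
$$
The derivative bound follows from Leibniz's rule applied to $(1-s_a)^{Ak}(1+s_a)^{Ak}$. With $\gamma=b^2/(2B^2)$, Assumption 3 gives
$$
\chi\{s(\eta)\}\le e^{-2\gamma Ak}\qquad(\eta\in H\setminus I_b). \tag{A.2}
$$

**Lemma 2.** *If $A$ is large enough, then for every $p\in\mathcal P_k$ and $a\in S$,*
$$
\sup_{\eta\in H}|(\chi p)\{s(\eta)\}|\le Ck^{q/2}\|\chi p\|,\qquad\|\chi\,\partial_ap\|\le Ck\|\chi p\|.
$$

**Proof.** Normalize $\|\chi p\|=1$, and let $F(\eta)=(\chi p)\{s(\eta)\}$. Choose $b'\le b$, independently of $A$, such that $2|s|^2\le\gamma$ on $I_{b'}$. There $\chi\ge e^{-\gamma Ak}$, and $s_S(I_{b'})$ contains a fixed cube. Expanding $p$ in Legendre polynomials on that cube gives
$$
\sup_{\mathbb D_1}|p|\le C_1^ke^{\gamma Ak},
$$
where $C_1$ does not depend on $A$. By (A.2) and Cauchy's estimate, $|\chi p|\le1$ and $|\chi\partial_ap|\le1$ on $H\setminus I_b$ once $A$ is large. Fix such an $A$.

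On $\mathbb D_{8b}$ we have $|F|\le C^k$. The homogeneous Taylor term of degree $l$ is therefore at most $C^k2^{-l}$ on $\mathbb D_{4b}$. For $n$ a sufficiently large multiple of $k$, the Taylor polynomial $F_n$ approximates both $F$ and its gradient within $1$ on $I_{2b}$. By Assumption 4, $\|F_n\|_{L^2(I_{2b})}\le C$.

Orthonormal Legendre polynomials are uniformly bounded on $[-1/2,1/2]$. Every polynomial $u$ of degree $n$ also satisfies $\int_{-1}^1(1-t^2)u'^2\le n(n+1)\int_{-1}^1u^2$. Applying these facts in each coordinate gives
$$
\sup_{I_b}|F|\le Ck^{q/2},\qquad\|\nabla F\|_{L^2(I_b)}\le Ck.
$$
On $I_b$, the chain rule and (A.1) give $\chi|\nabla p|\le C(|\nabla F|+k|F|)$. The upper bound on the density of $\Pi$ completes the proof. ∎

Let $p_k$ be the Taylor polynomial of $\varphi$ of degree $k$, so that $p_k(0)=\Delta$. Define
$$
h(s,y)=\chi(s)\{y-p_k(s_S)\}.
$$

**Lemma 3.** *If $A$ is large enough, then at every point $(s(\eta),E_\eta D)$ with $\eta\in H$,*
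$$
|h|\le C2^{-k},\qquad|\partial^\alpha h|\le C(Ck)^{|\alpha|-1}\quad\text{for all }\alpha.
$$

**Proof.** On $\mathbb D_{b_1/2}$ we have $|p_k-\varphi|\le C2^{-k}$, and hence $|p_k|\le C$. For $\eta\in I_b$ this bounds $h$. Cauchy's estimate gives, for $1\le|\beta|\le k$,
$$
|\partial^\beta p_k|\le C^{|\beta|+1}\beta!\le C(Ck)^{|\beta|-1},
$$
and higher derivatives vanish.

On $\mathbb D_1$ we have $|p_k|\le C_2^k$, with $C_2$ independent of $A$. For $\eta\notin I_b$ and large $A$, (A.2) absorbs this factor. Thus $|h|\le C2^{-k}$ and $\chi|\partial^\beta p_k|\le C(Ck)^{|\beta|-1}$ there as well. Leibniz's rule, (A.1) and $2^{-k}\le1/k$ finish the proof. ∎

## Web Appendix B: Proof of Theorem 1

Write $E_k=\exp(Ck^2/m)$. We take $C_0$ so large that $E_k\le e^{k/8}$ and all polynomials below have degree at most $(m-1)/2$. Since $N\ge e^{k-1}$, any fixed power of $k$ times $E_k/N$ is small for $k\ge k_0$.

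### B.1 Variance of the Site Statistics

**Lemma 4.** *Suppose that $\deg Q\le m/2$. Given $\eta_j$, the statistic $\mathsf U_j[Q]-Q(o_j)$ is a sum of centered, mutually uncorrelated terms indexed by $l\ge1$. The first is $m^{-1}\sum_i\nabla Q(o_j)^T(O_{ji}-o_j)$. The $l$th has variance at most*
$$
\frac{(C/m)^l}{l!}\sum_{|\alpha|=l}|\partial^\alpha Q(o_j)|^2.
$$

**Proof.** The statistic $\mathsf U_j[Q]$ is the unique symmetric function of $O_{j1},\dots,O_{jm}$ that is affine in each argument and equals $Q$ on the diagonal. It can therefore be computed from the Taylor expansion of $Q$ at $o_j$. Its $l$th term is the average, over sets of $l$ patients, of
$$
\nabla^lQ(o_j)[O_{ji_1}-o_j,\dots,O_{ji_l}-o_j]/l!.
$$
Different sets give uncorrelated summands. Each summand has variance at most $C^l(l!)^{-2}\sum_{|\alpha|=l}|\partial^\alpha Q(o_j)|^2$. Finally, $\binom ml\ge(m/2)^l/l!$. ∎

### B.2 Selection of Coordinates

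**Lemma 5.** *Under (4.1), the selected set is regular with probability at least $1-Ck^{-1/4}$.*

**Proof.** By (A.1) and Assumption 3, $e^{-Ck|\eta|^2}\le\chi\{s(\eta)\}\le e^{-ck|\eta|^2}$. Hence $\Pi[\chi^2]\asymp k^{-q/2}$. Under $\nu=\chi^2\Pi/\Pi[\chi^2]$, the matrix $\Xi=k\,\nu[\eta\eta^T]$ has eigenvalues in $[c,C]$, and $\nu[|\eta|^3]\le Ck^{-3/2}$. Since $s(\eta)=\dot s\eta+O(|\eta|^2)$,
$$
k\,\nu[ss^T]=\dot s\,\Xi\,\dot s^T+O(k^{-1/2}).
$$

Let $Q$ be $\chi^2$ or $k\chi^2s_as_{a'}$. Then $\Pi[Q^2]\le Ck^{-q/2}$ and $|\partial^\alpha Q|\le k(Ck)^{|\alpha|}$. By Lemma 4, the average of $\mathsf U_j[Q]/\Pi[\chi^2]$ over the first half of the sites has variance at most
$$
C(k^{q/2}/J+k^{q+4}E_k/N)\le Ck^{-1/2}.
$$
By Chebyshev's inequality, $\|k\hat\Sigma-\dot s\Xi\dot s^T\|_{\rm op}\le k^{-1/8}/2$ with the stated probability. On this event $\hat q=q$, and for $|S|=q$,
$$
\det(k\hat\Sigma_{SS})=(\det\dot s_S)^2\det\Xi+O(k^{-1/8}).
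$$
The maximizer is therefore regular for $k\ge k_0$. ∎

### B.3 The Error Bound

Condition on a regular selected set. From now on write $J$ for $|\mathcal J|$, which changes only constants. Let $\mathcal F=\chi\mathcal P_k$, of dimension $d\le Ck^q$. Put $s_j=s(\eta_j)$ and $\|f\|_J^2=\mathrm{Ave}\,f(s_j)^2$.

We use the matrix Chernoff inequality (Tropp, 2012). It says that an average of $J$ independent positive semidefinite $d\times d$ matrices, each with mean $I$ and norm at most $K$, has all eigenvalues in $[1/2,3/2]$ with probability at least $1-2de^{-cJ/K}$. Lemma 2 allows $K=Ck^q$. By (4.1), with probability at least $0.99$,
$$
\tfrac12\|f\|^2\le\|f\|_J^2\le\tfrac32\|f\|^2\qquad\text{for all }f\in\mathcal F.
$$
Condition on coefficients $\eta_j$ for which this holds.

Since $\partial_ap\in\mathcal P_k$, the second inequality of Lemma 2 can be iterated. Together with (A.1), it gives, for $f\in\mathcal F$,
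$$
\|\partial^\alpha f\|_J\le C(Ck)^{|\alpha|}\|f\|_J,\qquad
\sup_{\eta\in H}|\partial^\alpha f\{s(\eta)\}|\le Ck^{q/2}(Ck)^{|\alpha|}\|f\|_J. \tag{B.1}
$$

Choose the basis so that $e=\chi P$ is orthonormal for $\|\cdot\|_J$. Then $E\hat\Gamma=I$. By (B.1) and duality, $|\partial^\alpha e|\le Ck^{q/2}(Ck)^{|\alpha|}$ on $s(H)$. In particular $|e(0)|\le Ck^{q/2}$. Lemma 4 now gives
$$
E\|\hat\Gamma-I\|_F^2\le Ck^{2q+2}E_k/N,\qquad E\,\mathrm{Ave}\|\mathsf U_j[ee^T]\|_F^2\le Ck^{2q}E_k. \tag{B.2}
$$

For fixed $f\in\mathcal F$, Lemma 3 and (B.1) give
$$
\{\mathrm{Ave}\,|\partial^\alpha(fh)(o_j)|^2\}^{1/2}\le C(Ck)^{|\alpha|-1}\|f\|_J.
$$
Summing the series in Lemma 4, we obtain
$$
E\big(\mathrm{Ave}\,\mathsf U_j[fh]\big)^2\le C\|f\|_J^2\,(4^{-k}+E_k/N). \tag{B.3}
$$

Let $u=\mathrm{Ave}\,\mathsf U_j[eh]$. The definition of $\hat p$ gives $\chi(\hat p-p_k)=e^T\hat\Gamma^{-1}u$. Therefore
$$
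\hat\Delta-\Delta=e(0)^Tu+e(0)^T(\hat\Gamma^{-1}-I)u. \tag{B.4}
$$
Put $\delta_k=2^{-k}+(E_k/N)^{1/2}$. By (B.2), (B.3) and Markov's inequality, the following hold together with probability at least $0.95$:
$$
|e(0)^Tu|\le Ck^{q/2}\delta_k,\qquad|u|\le Ck^{q/2}\delta_k,\qquad\|\hat\Gamma^{-1}-I\|_{\rm op}\le k^{-q/2}.
$$
Substitution in (B.4) proves Theorem 1. ∎

On the same event, Lemma 3 also gives the uniform bound
$$
\sup_{\eta\in H}\chi\{s(\eta)\}\,|\hat p\{s(\eta)\}-E_\eta D|\le Ck^q\delta_k\le Ce^{-k/4}. \tag{B.5}
$$

**Site effects.** In the setting of Section 5, $(fh)(o_j)$ gains the centered term $\varepsilon_j(\chi f)(s_j)$. Each derivative gains $\varepsilon_j\partial^\alpha(\chi f)(s_j)$, whose empirical norm is at most $C\sigma(Ck)^{|\alpha|}\|f\|_J$. Lemma 4 therefore adds $C\|f\|_J^2\sigma^2E_k/J$ to (B.3). The matrices $\hat\Sigma$ and $\hat\Gamma$ do not involve outcomes, so the rest of the proof is unchanged.

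## Web Appendix C: Proofs of Theorem 2 and Corollary 1

### C.1 Upper Bounds

For (a), use Theorem 1 with $k=\lceil\log N\rceil$, noting that $2^{-k}\le N^{-0.69}$.

For (b), take $k=\lfloor c\min\{m,\log N,(J/\log J)^{1/q}\}\rfloor$ with $c$ small. If $k\ge k_0$, then (4.1) holds and the error is at most $Ce^{-k/4}$. Otherwise use the estimator $0$.

### C.2 A Submodel

Let $x_0=e^{-3}$. Under $F^*$, let $W_1,\dots,W_q$ be independent with $P(W_a\ge n)=x_0^n$ for $n=0,1,\dots$. Set $V=W$, $X_a=I[W_a\ge1]$ and $g(X)=(X/4,0,\dots,0)$.

Under $F_\eta$ the $W_a$ are again geometric, with parameters $x_a=x_0e^{\eta_a}$. Thus $s_a=(x_a-x_0)/4$, and Assumptions 2 and 3 hold for large $B$. Write $x_a=x_0(1+t_a/2)$. We specify $\Pi$ through a law for $t\in[-1,1]^q$.

Let $\psi=\sum_nc_nx^n$ be a multivariate power series with $\sum|c_n|\le1$. Let $\xi=\pm1$ satisfy
$$
E(\xi\mid W)=\sum_nc_nI[W_a\ge n_a+1\text{ for all }a].
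$$
Take $T(0)=t^*/2$ and $T(1)=t^*/2+\xi t^*/4$, with no censoring. Reveal $\xi$ for every patient, which can only help the estimator.

At a site with parameter $x$, the $X_a$ are independent Bernoulli$(x_a)$ variables. Given $X$, the mean of $\xi$ is $\psi$ if $X=(1,\dots,1)$, and zero otherwise. Regarding $\psi$ as a function of $t$, we have
$$
\Delta=(t^*x_0^q/4)\,\psi(0).
$$
A polynomial in $t$ of degree $O(k)$ that is bounded by $C^k$ on the cube has $\sum|c_n|\le C^k$. It is therefore admissible after multiplication by $C^{-k}$.

Let $\mathbf n$ be a site's vector of totals of $X_1,\dots,X_q$. Let $\mathcal I$ be its patients with $X=(1,\dots,1)$. The likelihood ratio of the site's data, relative to $\psi=0$, is
$$
1+\sum_{\emptyset\ne I\subset\mathcal I}\Big(\prod_{i\in I}\xi_i\Big)E(\psi^{|I|}\mid\mathbf n). \tag{C.1}
$$
Also, revealing the $\eta_j$ shows that the Kullback–Leibler divergence of the whole sample from $\psi=0$ is at most
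$$
N\,E\psi^2. \tag{C.2}
$$
If two models have sufficiently small divergence, then $\mathcal R$ is at least half the difference between their values of $\Delta$. A constant $\psi=cN^{-1/2}$ thus gives $\mathcal R\ge cN^{-1/2}$.

### C.3 Small Sites

Let the $t_a$ be independent with the semicircle density $(2/\pi)(1-t^2)^{1/2}$, which satisfies Assumption 4. Write $t_1=\cos\vartheta$, so that $\vartheta$ has density proportional to $\sin^2\vartheta$. Take
$$
\psi_\pm=\pm C^{-n}\cos(n\vartheta),\qquad n\in\{m+3,m+4\}\text{ even}.
$$
The binomial likelihood times $\sin^2\vartheta$ is a cosine polynomial of degree at most $m+2$. An odd power of $\cos(n\vartheta)$ contains only frequencies of at least $n$. Hence all odd terms of (C.1) vanish, and the even terms do not depend on the sign.

The two models give identical data distributions, while $|\psi_\pm(0)|=C^{-n}$. This proves (c) and gives $\mathcal R\ge ce^{-Cm}$.

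### C.4 Sites of Intermediate Size

We show that, for a small constant $c_1$ and large $N$,
$$
\mathcal R\ge c\,k^{q/2}N^{-1/2}e^{ck^2/m}\qquad\text{whenever }1\le k\le\min(m,c_1\log N). \tag{C.3}
$$

Keep the semicircle design. In this subsection, norms refer to that law. Let $U_n$ be the Chebyshev polynomials of the second kind, which are orthonormal for it, and put
$$
K(t)=\sum_{n=k}^{2k}U_n(0)U_n(t).
$$
Then $K(0)=\|K\|^2\asymp k$ and $\sup|K|\le Ck^2$. Let $\kappa=E\{K(t_1)\mid\mathbf n_1\}$. We claim that
$$
E\kappa^2\le Ce^{-c_2k^2/m}\|K\|^2. \tag{C.4}
$$

To prove this, let $\Lambda(t)=E(\kappa\mid t_1=t)$. This is a polynomial. Let $\Lambda_{\ge k}$ be the part of its expansion in the $U_n$ with $n\ge k$. Then
$$
E\kappa^2=\langle K,\Lambda\rangle\le\|K\|\,\|\Lambda_{\ge k}\|.
$$

The $l$th derivative in $x$ of the likelihood of $m$ Bernoulli$(x)$ variables $X_i$, divided by that likelihood, is
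$$
l!\sum_{|I|=l}\prod_{i\in I}\frac{X_i-x}{x(1-x)}.
$$
Its second moment is at most $l!(Cm)^l$. By the Cauchy–Schwarz inequality, $\|\Lambda^{(l)}\|^2\le l!(Cm)^lE\kappa^2$.

The derivatives $U_n^{(l)}$ are orthogonal for $(1-t^2)^l$ times the semicircle law. Their squared norms are $\prod_{i<l}(n-i)(n+i+2)$, which is at least $(k^2/2)^l$ for $n\ge k$ and $l\le k/2$. Hence
$$
\|\Lambda_{\ge k}\|^2\le(Clm/k^2)^lE\kappa^2,\qquad\text{so}\qquad E\kappa^2\le(Clm/k^2)^l\|K\|^2.
$$
Take $l=\lfloor k^2/(eCm)\rfloor$, which is at most $k/2$. This proves (C.4); when $l=0$ it is Jensen's inequality.

Now let
$$
\psi=\epsilon\prod_aK(t_a),\qquad\epsilon^2=c_3e^{c_2k^2/m}/(Nk^q),
$$
with $c_3$ small. For small $c_1$ we have $\epsilon^2\le N^{-0.9}$, and $\psi$ is admissible.

Suppose first that $m\le N^{1/2}$. The posterior of $t$ factors over coordinates. By (C.1), the sum over sites of the chi-square divergences is at most
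$$
N\epsilon^2(E\kappa^2)^q+J\sum_{l\ge2}\frac{(m\sup\psi^2)^l}{l!}\le Cc_3+CN^{-0.3}k^{8q}.
$$
If $m>N^{1/2}$, then $k^2/m$ is bounded, and (C.2) is at most $Cc_3$. In both cases the divergence is small. Since $\psi(0)\asymp\epsilon k^q$, (C.3) follows. Taking $k=\lfloor c_1\log N\rfloor$ proves the lower bound in (a).

### C.5 Few Sites

Let $t$ be uniform on $[-1,1]^q$. Let $e(t)$ be an orthonormal basis of the real trigonometric polynomials with period $2$ and degree at most $k$ in each coordinate. Then $|e(t)|^2=d=(2k+1)^q$. Choose $k\le CJ^{1/q}$ with $d\ge20J$.

Put $\psi=\epsilon\,\zeta^Te$, with $\zeta\sim N(0,I_d)$. The power series of each basis function has absolute coefficient sum at most $C^k$. For $\epsilon=C^{-k}$ with $C$ large, $\psi$ is therefore admissible with probability at least $0.99$.

Reveal the pairs $(t_j,\psi(t_j))$, from which the data can be simulated. Given them, $\psi(0)$ is normal with variance $\epsilon^2\{d-|\mathsf Pe(0)|^2\}$, where $\mathsf P$ projects onto the span of the $e(t_j)$. Translations modulo $2$ act orthogonally on $e$ and preserve the design. So $E|\mathsf Pe(t)|^2$ does not depend on $t$, and averaging over $t$ gives
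$$
E|\mathsf Pe(0)|^2=E\,\mathrm{rank}(\mathsf P)\le J.
$$
With probability at least $0.9$, the conditional variance is thus at least $\epsilon^2$.

Under this prior, any estimator is within $\epsilon'$ of $\Delta$ with probability at most $0.1+C\epsilon'/\epsilon$. A uniform guarantee would make that probability at least $0.9\times0.99$. Hence $\mathcal R\ge ce^{-CJ^{1/q}}$. Together with C.2 and C.3, this proves the lower bound in (b). ∎

### C.6 Proof of Corollary 1

Statements 1 and 2 follow from Theorem 2(b). The sufficiency in 3 and 4 follows from Theorem 2(a).

Suppose that $m\le a\log N$ along a subsequence, for a fixed $a$. If $m\le c\log N$ with $c$ small, Section C.3 gives $\mathcal R\ge cN^{-1/4}$. Otherwise (C.3), with $k\asymp\log N$, gives $\mathcal R\ge N^{-1/2+a'}$ for some $a'>0$. This proves necessity in 3.

Necessity in 4 follows from the same bounds when $m<C\log N$, and from Theorem 2(a) otherwise. ∎

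## Web Appendix D: Proof of Theorem 3

Use only the coordinates in $S$. Define
$$
\Phi(z)=E_{\eta(z)}D,\qquad\eta(z)=s_S^{-1}(zs^\circ),\qquad0\le z\le1.
$$
Then $\Phi(0)=\Delta$. The path $\eta(z)$ is Lipschitz, and the Jacobian of $s_S$ has a bounded inverse throughout $H$. By Lemma 1, the local holomorphic inverses have a uniform radius, and they agree along the path. Hence $\Phi$ extends holomorphically to a fixed convex neighborhood $\Omega$ of $[0,1]$, with $|\Phi|\le C$.

The proof of Theorem 1 for a given $S$ uses only holomorphy, the trace inequality and the density bounds, all relative to the center. Assumption 4′ supplies the last two at $\eta^\circ$. Apply that proof with the window and polynomials centered at $s^\circ$, and with $k$ as in C.1(b).

On a fixed interval $I=[1-\delta,1]$, the window evaluated along the path is at least $e^{-k/8}$. By (B.5), with probability at least $0.9$, the fitted polynomial is within $\epsilon=Ce^{-k/8}$ of $\Phi$ on $I$.

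Choose $\hat\Phi$, holomorphic on $\Omega$ and bounded by $C$, within $2\epsilon$ of the fitted polynomial on $I$. The choice can be made measurably from a countable dense family. Estimate $\Delta$ by $\mathrm{Re}\,\hat\Phi(0)$.

We use the two-constants theorem (Ransford, 1995, Section 4.3). A holomorphic function bounded by $K$ on $\Omega$ and by $\epsilon\le K$ on $I$ is at most $K^{1-\theta}\epsilon^\theta$ in modulus at $0$. Here $\theta>0$ is the harmonic measure of $I$ at $0$ in $\Omega\setminus I$. Applied to $\hat\Phi-\Phi$, this gives an error of at most $Ce^{-\theta k/8}$, which is the upper bound.

The models of Web Appendix C satisfy Assumption 4′ with $\eta^\circ=0$, so their lower bounds carry over.

For the final claim, use the submodel of C.2 with $t$ uniform on $[1/2,1]\times[-1,1]^{q-1}$. Since $s_S(H)$ is a box, Assumption 4′ holds. Let $\psi=cN^{-1/2}\mathsf T_k(4t_1-3)$, where $\mathsf T_k$ is the Chebyshev polynomial of the first kind and $k=\lfloor c_1\log N\rfloor$. For small $c_1$ this is admissible, and (C.2) is small. On the other hand, $|\psi(0)|\ge cN^{-1/2}3^k\ge cN^{-1/2+c}$. ∎

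## Web Appendix E: Proof of Theorem 4

The conditioning events of B.3 now have probability tending to one. Also $E_k=O(1)$ and $4^{-k}=o(1/N)$. We work conditionally as in B.3, first with $G$ known. Let $f=e^Te(0)$ and $w=\chi f$. Then
$$
\|f\|_J^2\le Ck^q,\qquad\sup_{s(H)}|f|\le Ck^q.
$$

### E.1 Linear Expansion

By (B.2) and (B.3), the last term of (B.4) is $O_p(k^{2q+1}/N)=o_p(r_N)$. By Lemma 4,
$$
\mathsf U_j[fh]=(fh)(o_j)+\ell_j+\rho_j,\qquad\ell_j=m^{-1}\sum_i\nabla(fh)(o_j)^T(O_{ji}-o_j),
$$
where the $\rho_j$ are independent and centered. The estimates leading to (B.3) give
$$
\mathrm{Ave}\,(fh)(o_j)^2=o(k^q/N),\qquad\mathrm{Ave}\,E\rho_j^2\le Ck^{q+2}/m^2=o(k^q/m). \tag{E.1}
$$
Thus $\hat\Delta-\Delta=\mathrm{Ave}\,\ell_j+o_p(r_N)$. The variance $v=J^{-2}\sum E\ell_j^2$ is at most $Cr_N^2$.

### E.2 Lower Bound on the Variance

The coefficient of $D$ in $\nabla(fh)(o_j)^TO$ is $w(s_j)$. Treatment is independent of $X$, and
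$$
E_\eta(D\mid Z=1)-E_\eta(D\mid Z=0)=E_\eta Y(1)/\pi+E_\eta Y(0)/(1-\pi).
$$
The right side is continuous and positive on $H$, so it is bounded below. Conditioning on $Z$ therefore gives $v\ge c\|w\|_J^2/N$, where $c$ may now depend on the fixed model.

Take an odd $n\asymp k$ with $q(n-1)\le k$, and let
$$
p(s)=\prod_{a\in S}\frac{\sin(n\arcsin s_a)}{ns_a}\in\mathcal P_k.
$$
Each factor is bounded by $\min\{1,1/(n|s_a|)\}$. Hence $\Pi[p^2I_{\{\eta\in I_b\}}]\le Ck^{-q}$.

Since $f$ reproduces values at $0$ on $\mathcal F$, we have $\mathrm{Ave}\,(wp)(s_j)=p(0)=1$. By (A.2), the sites outside $I_b$ contribute $o(1)$ to this average. The Cauchy–Schwarz and Markov inequalities, applied to the other sites, give $\|w\|_J^{-2}=O_p(k^{-q})$. So $r_N^2/v=O_p(1)$.

### E.3 Normality and Variance Estimation

Put $a_j=|\nabla(fh)(o_j)|$. Then $\max a_j\le Ck^q$, $\mathrm{Ave}\,a_j^2\le Ck^q$ and $E\ell_j^4\le Ca_j^4/m^2$. Therefore
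$$
J^{-4}\sum_jE\ell_j^4\le Cr_N^4k^q/J=o_p(v^2).
$$
Lyapunov's theorem gives the conditional normal limit of $(\hat\Delta-\Delta)/v^{1/2}$. Chebyshev's inequality gives $J^{-2}\sum\ell_j^2/v\to1$ in probability.

Let $\hat f=e^T\hat\Gamma^{-1}e(0)$. Then
$$
\hat w(y-\hat p)-fh=(\hat f-f)h-\hat f\,e^T\hat\Gamma^{-1}u.
$$
Apply $\mathsf U_j$ to each term on the right, and take the mean square over sites. For the first term this is at most
$$
|(\hat\Gamma^{-1}-I)e(0)|^2\,\mathrm{Ave}|\mathsf U_j[eh]|^2=O_p\{k^{4q+2}/(Nm)\}.
$$
For the second it is at most
$$
|\hat\Gamma^{-1}e(0)|^2\,|\hat\Gamma^{-1}u|^2\,\mathrm{Ave}\|\mathsf U_j[ee^T]\|_F^2=O_p(k^{4q}/N).
$$
Both are $o_p(k^q/m)$, since $J/k^{3q}\to\infty$. With (E.1), this gives $\hat v/v\to1$ in probability.

### E.4 Estimated Censoring

The weights do not involve $G$. Lemma 4, applied to $m-1$ patients, and (B.1) show that
$$
N^{-1}\sum_{j,i}\big(\mathsf U_j^{(-i)}[w]\big)^2\qquad\text{and}\qquad N^{-1}\sum_{j,i}\big|\mathsf U_j^{(-i)}[\chi e]\big|^2
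$$
are both $O_p(k^q)$. By (B.2), the same holds with $\hat w$ in place of $w$. Hence $\sum|\omega_{ji}|=O_p(k^{q/2})$.

Replacing $G$ by $\hat G$ changes $\hat\Delta$ by
$$
N^{-1/2}\sum\omega_{ji}\,\kappa_N(Y_{ji},X_{ji},Z_{ji})\,D^\circ_{ji},
$$
where $\kappa_N=\sqrt N(1/\hat G-1/G)$ and $D^\circ=DG(Y\mid X,Z)$. For a fixed bounded function in place of $\kappa_N$, the sum is $O_p(1)$, by Web Appendix B applied to that bounded statistic. By tightness, outside an event of probability $\epsilon$ the change is at most
$$
N^{-1/2}\{O_p(1)+\epsilon\,O_p(k^{q/2})\},
$$
where the second $O_p$ term does not depend on $\epsilon$. As $\epsilon$ is arbitrary, the change is $o_p(r_N)$.

Each $D_{ji}$ changes by $O_p(N^{-1/2})$, uniformly. So $\mathsf U_j[\hat wy]$ changes by $O_p(k^q/N)$ in mean square, and $u$ changes by $O_p(r_N)$. The bounds in E.3 are unaffected.

### E.5 The Test

Condition on the selection samples and site coefficients of all regions. The variables $(\hat\Delta_r-\Delta_r)/v_r^{1/2}$ are then asymptotically independent and standard normal, and the $v_r$ are fixed.

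The test statistic equals $\min_\delta\sum_r(\hat\Delta_r-\delta)^2/\hat v_r$. Replacing $\hat v_r$ by $v_r$ changes it by a factor $1+o_p(1)$. Under $H_0$, the result is the squared norm of the projection of the standardized vector orthogonally to $(v_r^{-1/2})_r$. This gives the $\chi^2_{M-1}$ limit. The component along that vector gives the limit for $\hat\Delta_G$.

Under a fixed alternative, $\hat\Delta_r\to\Delta_r$ and $\hat v_r\to0$ in probability, so the statistic diverges. ∎
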